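# Size-independent bound on entanglement in neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement a variational wavefunction can carry limits the physics it can describe. Paul showed that a feed-forward neural quantum state on $n$ spins with $k$ analytic nonlinearities has entanglement entropy $S=O(k\log n)$, and expected the same for ReLU networks. Here we remove the logarithm. For fixed $k$, fixed analytic nonlinearities and bounded weights, every Rényi entropy of positive index is bounded independently of $n$. For the standard smooth activations and weights of size $W$ we prove $S\le ck\log W+O(1)$, and for tanh networks the entropy stays bounded under the usual fan-in scaling. Under the unchanged formal hypotheses of the earlier theorem, which let the network vary with $n$, we find the optimal bound $\mu\log(n/\mu)+O(\mu)$, where $\mu\le k+1$. Finally, three ReLU neurons can produce a volume law, but in every ReLU network the entropy exceeds a classical mutual information by only $O(k\log n)$.

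***Introduction.*** A variational ansatz must be able to hold the entanglement of the state being sought. For matrix product states (MPS) this capacity is set by the bond dimension. For neural quantum states (NQS) [1], which can reach volume law entanglement [2], the corresponding resource is harder to identify.

Paul [3] proposed the number $k$ of scalar nonlinearities. A feed-forward network depends on the spins through $\mu\le k+1$ affine features. When this dependence is analytic, Ref. [3] approximates it by a polynomial of degree $\Theta(n)$ and obtains $S_A=O(\mu\log n)$. Three questions remain. The Dicke state offered there to show tightness lies outside the theorem's hypotheses, so the logarithm might be removable. The theorem requires input weights of bounded $\ell^1$ norm, which excludes standard initializations. And the extension to ReLU was suggested by numerics but left open.

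In this Letter we answer all three. For a fixed analytic architecture, the number of spins does not enter the bound at all: entanglement can grow with $n$ only if the weights do. The main tool is a low-rank approximation of analytic functions whose error is small *relative to the norm of the state*, however strongly the terms of the network cancel.

***Setup.*** Let $s\in\{\pm1\}^n$ and list the neurons so that every edge points forward. The network computes

$$
t_j=w_j\cdot s+b_j,\qquad a_j=t_j+\sum_{l<j}\theta_{jl}\,\sigma_l(a_l),\qquad f=t_0+\sum_{l=1}^k\theta_{0l}\,\sigma_l(a_l). \tag{1}
$$

We write $f=F(t;\theta)$ with $t\in\mathbb R^{k+1}$. The parameters are real, except that the $\theta_{0l}$ may be complex. The wavefunction is $\Psi=f$ (*amplitude form*) or $\Psi=e^f$ (*log-amplitude form*). Unless stated otherwise, results hold for both forms, and we assume only $\Psi\not\equiv0$, normalizing the state afterwards.

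Let $\mu\ge1$ be the dimension of the span of $w_0,\dots,w_k$. The depth $L$ is the largest number of neurons on a path. The network has *weight at most* $W\ge2$ if

$$
\|w_j\|_1+|b_j|+\sum_l|\theta_{jl}|\le W\qquad(0\le j\le k).
$$

For a subset $A$ of the spins, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\rho_A$. We write $\varepsilon(r)=\sum_{j>r}\lambda_j$ for the Schmidt tail, $S_A^{(\alpha)}$ for the Rényi entropy, and $S_A=S^{(1)}_A$.

The nonlinearities are *fixed and analytic* if each $\sigma_j$ is holomorphic near a compact set $\mathcal D_j\subset\mathbb C$ containing all its pre-activations $a_j(s)$, with $\sigma_j$ and $\mathcal D_j$ independent of $n$. This is the condition on activations described in Ref. [3]. For fixed $k$ and $W$ it holds automatically for real-analytic $\sigma_j:\mathbb R\to\mathbb R$.

***Entanglement bound.*** Our main result is the following.

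**Theorem 1.** *(Size-independent bound)* Fix $k$, $W$ and analytic nonlinearities. There are constants $C,\gamma>0$ and $C_\alpha$ such that, for every $n$, every network of weight at most $W$ and every $A$,

$$
\varepsilon(r)\le C\exp(-\gamma r^{1/\mu}),\qquad S_A^{(\alpha)}\le C_\alpha\quad\text{for all }\alpha>0. \tag{2}
$$

Every state lies within squared distance $2\sum_{\rm cuts}\varepsilon(r)$ of an MPS of bond dimension $r$ [4]. These NQS are therefore approximated to accuracy $\epsilon$ by MPS of bond dimension $O(\log^\mu(n/\epsilon))$, for any ordering of the spins.

Full proofs are in the Supplemental Material, and we explain the idea here. View $\Psi$ as a matrix whose rows $u$ and columns $v$ are the configurations of $A$ and $\bar A$. Polynomial approximation controls the absolute error of each entry. The difficulty is that all entries may be tiny, because the features may take values near the zero set of the network function. This is why Ref. [3] needs both a normalization hypothesis and degree $\Theta(n)$.

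Suppose first that $\mu=1$. Locally, each column is an analytic function of the contribution $z$ of $A$ to the feature. Weierstrass preparation factors this function into a polynomial of bounded degree $p$ and a function bounded away from zero. Every row then has the form $D(z)\xi$, where $D(z)$ is a well-conditioned diagonal matrix and $\xi$ lies in one subspace of dimension at most $p+1$. All cancellation is contained in $\xi$. Expanding only $D(z)$ gives a small relative error.

For $\mu>1$ this subspace moves with the remaining variables. Its Plücker coordinates are again analytic, in one variable fewer, which permits an induction.

***Large weights.*** Call $\sigma:\mathbb R\to\mathbb R$ *standard* if $\sigma'=\phi_1$, where $\phi:\mathbb R\to\mathbb R^m$ has at most polynomial growth and solves a polynomial system $\phi'=P(\phi)$. Such systems are known as Noetherian chains [5]. If $\phi$ is bounded, we say that $\sigma$ has *bounded type*.

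The functions tanh, logistic, sine, cosine, softplus and $\log\cosh$ have bounded type. Polynomials and GELU are standard. For GELU one takes $\phi=(\sigma'(a),a,e^{-a^2/2})$.

**Theorem 2.** *(Large weights)* Fix $k$ and standard activations.

(a) If the activations have bounded type, $\|w_j\|_2\le R$ and $|\theta_{jl}|\le R$, then $S_A\le C$ for all biases. The constant depends only on $k$, $R$ and the activations.

(b) Every network of weight at most $W$ satisfies

$$
S_A^{(\alpha)}\le c\,\mu\log W+C_\alpha\qquad(\alpha>0). \tag{3}
$$

Here $c$ depends only on the depth and the set of activations, and $C_\alpha$ is independent of $n$ and $W$.

Part (b) extends the bound $O(\mu\log n)$ from bounded weights to polynomially large ones. Part (a) covers input weights of order $n^{-1/2}$. That is the scaling of the random perceptrons in the Supplemental Material of Ref. [3]. At fixed width and depth their entropy is therefore bounded in probability, and the growth seen at $n\le22$ must saturate.

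***Growing networks and tightness.*** The formal theorem of Ref. [3] lets the network function vary with $n$, provided that the state is normalized. In that setting we obtain the optimal bound, including its leading constant. Let $B(a)$ be the open ellipse with foci $\pm1$ and semi-axes $\cosh a$ and $\sinh a$.

**Theorem 3.** *(Optimal form of the earlier bound)* Let $\Psi(s)=\mathcal G(t_1,\dots,t_\mu)$ with $\mu\le n$ affine features satisfying $|t_i|<\bar t$, and let $\sum_s|\Psi(s)|^2=1$. Suppose that $\mathcal G(\bar tz)$ is holomorphic and bounded by $C_0$ on $B(a)^\mu$. Then

$$
S_A\le\mu\log(n/\mu)+O(\mu), \tag{4}
$$

with an implied constant depending only on $a$ and $C_0$. For every $a>0$ and $C_0\ge1$, there are such NQS with $k=\mu+1$ and $S_A\ge\mu\log(n/\mu)-O(\mu)$.

In this setting a volume law thus requires $k=\Omega(n)$, where Ref. [3] gives $\Omega(n/\log n)$.

One example shows that both (3) and (4) are tight. Let $M$ be a power of two. For $1\le j\le\mu$, let disjoint blocks of $\log_2M$ spins encode integers $0\le X_j,Y_j<M$ in binary, with $X_j$ in $A$ and $Y_j$ in $\bar A$. Set

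$$
\Psi=2^{-n/2}\exp\Big(i\pi M\sum_{j=1}^\mu t_j^2\Big),\qquad t_j=\frac{X_j+Y_j-M+1}{M}. \tag{5}
$$

Up to normalization and phases local to $A$ or $\bar A$, this is a tensor product of Fourier matrices $e^{2\pi iX_jY_j/M}$. Hence $S_A=\mu\log M$. Without its prefactor, it is a depth-one log-amplitude network of weight $W=\pi\mu M$, so (3) is optimal up to the value of $c$.

The dependence on $k$ of the constants in Theorem 1 cannot be controlled in general.

**Proposition 4.** Let $k(n)\to\infty$ arbitrarily slowly. There is a real entire function $\sigma$ such that, for infinitely many $n$, some depth-one amplitude network with at most $k(n)$ neurons $\sigma$ and weight at most $2$ has $S_A\ge\frac n2\log2-1$.

***Nonanalytic activations.*** The extension to ReLU suggested in Ref. [3] is false, but two corrected versions hold. Let $I_A$ be the Shannon mutual information between the configurations of $A$ and $\bar A$ under the Born distribution $p\propto|\Psi|^2$.

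**Theorem 5.** *(ReLU networks)*

(a) For every $n$ divisible by $3$, an amplitude network with three ReLU neurons and weight $4$ outputs an exactly normalized state with $S_A=\frac n3\log2$.

(b) A log-amplitude network of weight at most $W$ with $1$-Lipschitz activations $\mathbb R\to\mathbb R$ has $S_A\le(L+1)\mu\log W+O(\mu)$, with an absolute implied constant.

(c) Every ReLU network, with arbitrary weights and depth, satisfies

$$
I_A\le S_A\le I_A+2k\log(2n)+\log2 . \tag{6}
$$

By (c), a ReLU network can exceed $O(k\log n)$ only through classical correlations that are visible in its samples.

***Outlook.*** We have shown that, for a fixed architecture with standard activations, the logarithm in the entanglement bound measures the size of the weights. In particular, a fixed analytic network with bounded weights cannot have the logarithmic entropy of a critical chain.

The closest work after Ref. [3] is that of Wang, Paul and Fu [6]. They found that polynomial decoders of degree $d$ in $\mu$ latent variables have maximal entropy $\log\binom{\mu+d}{d}$. The upper bound in Theorem 3 combines their monomial count with the approximation scheme of Ref. [3]. Walsh-spectrum measures give other constraints [7, 8], and the entropy inequality of Ref. [8] yields $O(\log n)$ when the Walshness is bounded. Mutual information was used to constrain autoregressive NQS in Ref. [9]. Low-rank approximation of smooth or analytic kernels, uniformly over the sample points, is also known [10, 11]. Those estimates compare the error with a norm of the kernel on a fixed domain, whereas (2) compares it with the sampled matrix itself.

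The constants $C$, $\gamma$ and $C_\alpha$ in Theorems 1 and 2 come from compactness and are not explicit. Proposition 4 rules out a general estimate in terms of $k$, but their growth for a specific activation such as tanh remains open.

---

# Supplemental Material

## I. Overview

**Uniform spanning lemma.** Section II proves the relative low-rank approximation for analytic families.

**Proofs of the entanglement bounds.** Sections III and IV prove Theorems 1 and 2. Section V proves Theorem 3 and Proposition 4, and Section VI proves Theorem 5.

**Other lemmas.** Section VII converts Schmidt tails into entropies and proves an inequality for finite differences.

Throughout, $A$ is a nonempty proper subset of the spins. We write $t=x_u+y_v$, where $x_u=(\sum_{i\in A}w_{ji}u_i)_{0\le j\le k}$. All the $x_u$ lie in one subspace of dimension $\mu$. We use the following standard facts.

* *Eckart–Young.* If $\operatorname{rank}\Psi'\le r$, then $\varepsilon(r)\le\|\Psi-\Psi'\|^2/\|\Psi\|^2$ in the Frobenius norm.
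* *Packing.* A ball of radius $\varrho$ in a real normed space of dimension $m$ contains at most $(1+2\varrho/\eta)^m$ points at mutual distances greater than $\eta$. Hence every subset of the ball contains an $\eta$-net of itself of at most that size.
* *Holomorphic germs* [12]. The germs at a point form a Noetherian local ring, with maximal ideal $\mathfrak m$. Every ideal satisfies $\bigcap_q(\mathcal I+\mathfrak m^q)=\mathcal I$ (Krull). A germ that does not vanish identically on the $z_\mu$-axis is a nonvanishing germ times a polynomial in $z_\mu$ whose coefficients are holomorphic in the other variables (Weierstrass).

## II. Uniform spanning lemma

An *analytic family of type* $(\mu,r)$ consists of a compact set $\Omega\subset\mathbb C^m$ and a holomorphic $\mathbb C^r$-valued function $g(z,\omega)$ defined near $\{0\}\times\Omega\subset\mathbb C^\mu\times\mathbb C^m$.

A *sample* of the family is a matrix function $\Gamma(z)$ with rows $c_v\,g(z,\omega_v)$, $v\in V$. The finite set $V$, the scalars $c_v\in\mathbb C$ and the points $\omega_v\in\Omega$ are arbitrary. Let $\mathbb B_\delta$ be the open Euclidean ball of radius $\delta$ in $\mathbb C^\mu$.

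**Lemma 6.** *(Uniform spanning)* Every analytic family has constants $\delta>0$ and $N,K\ge1$ with the following property. For every sample $\Gamma$ there are holomorphic maps $\Phi_1,\dots,\Phi_N:\mathbb B_\delta\to\mathbb C^V$ with $\|\Phi_j(z)\|\le1$ such that, for each $z\in\mathbb B_\delta$, every vector $\xi$ in the column space of $\Gamma(z)$ can be written as

$$
\xi=\sum_{j=1}^N\beta_j\Phi_j(z),\qquad\sum_j|\beta_j|\le K\|\xi\| .
$$

The constants do not depend on the sample, and $\delta$ may always be decreased. No regularity in $z$ is required of the $\beta_j$.

*Proof.* We use induction on $\mu$, for all $r$ at once. For $\mu=0$, take an orthonormal basis of the column space, with $N=r$ and $K=\sqrt r$. Now assume the lemma for $\mu-1$. Steps 1 and 2 treat $r=1$, and Step 3 treats general $r$.

The statement is local in $\Omega$. Indeed, suppose that it holds on each of finitely many compact sets covering $\Omega$. Partition $V$ accordingly, expand each restriction of $\xi$, and extend the resulting maps by zero. Each restriction has norm at most $\|\xi\|$, so the constants $N$ and $K$ simply add. It therefore suffices to treat some closed ball around each $\omega_0\in\Omega$.

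**Step 1.** Let $r=1$ and $g(\cdot,\omega_0)\not\equiv0$. After a unitary change of the coordinates $z=(z',z_\mu)$, we have $g(0,z_\mu,\omega_0)\not\equiv0$. Weierstrass preparation gives

$$
g(z,\omega)=U(z,\omega)\sum_{i=0}^p h_i(z',\omega)z_\mu^i,\qquad C_1^{-1}\le|U|\le C_1,
$$

for small $z$ and for $\omega$ in a closed ball around $\omega_0$. Then $h=(h_0,\dots,h_p)$ is a family of type $(\mu-1,p+1)$.

Let $\Gamma'(z')$ be its sample with rows $c_vh(z',\omega_v)$. Let $\Phi'_j$ and $K'$ be supplied by the induction hypothesis, and put $D(z)=\operatorname{diag}U(z,\omega_v)$. We have

$$
\Gamma(z)=D(z)\,\Gamma'(z')\,(1,z_\mu,\dots,z_\mu^p)^T .
$$

So each $\xi$ in the column space of $\Gamma(z)$ equals $D(z)\xi'$, where $\xi'$ is in the column space of $\Gamma'(z')$ and $\|\xi'\|\le C_1\|\xi\|$. The maps $\Phi_j(z)=C_1^{-1}D(z)\Phi'_j(z')$ work, with $K=C_1^2K'$.

**Step 2.** Let $r=1$ and let $\omega_0$ be arbitrary. We reduce to Step 1 by a device of Denef and van den Dries [13].

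Expand $g=\sum_\nu g_\nu(\omega)z^\nu$. The germs of the $g_\nu$ at $\omega_0$ generate an ideal. By Noetherianity, this ideal is generated by the $g_\nu$ with $|\nu|\le p$, for some $p$. Let $\mathcal I$ be the ideal that these generate in the ring of germs at $(0,\omega_0)$.

The remainder $g-\sum_{|\nu|\le p}g_\nu z^\nu$ lies in $\mathcal I+\mathfrak m^q$ for every $q$, hence in $\mathcal I$. Write it as $\sum_{|\nu|\le p}g_\nu(\omega)R_\nu(z,\omega)$. It has no terms of $z$-degree at most $p$, so deleting all such terms from each $R_\nu$ does not change the sum. Thus, for small $z$ and for $\omega$ in a closed ball $\Omega'$ around $\omega_0$,

$$
g(z,\omega)=\sum_{|\nu|\le p}g_\nu(\omega)\big(z^\nu+R_\nu(z,\omega)\big),\qquad R_\nu=O(|z|^{p+1}).
$$

Define a new family by

$$
\tilde g(z,\omega,\zeta)=\sum_{|\nu|\le p}\zeta_\nu\big(z^\nu+R_\nu(z,\omega)\big),\qquad\omega\in\Omega',\quad\|\zeta\|=1 .
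$$

No member vanishes identically, because its Taylor polynomial of degree $p$ is $\sum\zeta_\nu z^\nu$. By locality and Step 1, the lemma holds for $\tilde g$. Each $g(\cdot,\omega)$ with $\omega\in\Omega'$ is a scalar multiple of a member of $\tilde g$. Hence every sample of $g$ over $\Omega'$ is a sample of $\tilde g$. This proves the lemma for all families of type $(\mu,1)$.

**Step 3.** Let $r$ be arbitrary. The column space of $\Gamma(z)$ is spanned by some independent set $J$ of columns, and there are at most $2^r$ choices of $J$. It suffices to fix $J$, with $|J|=\ell\ge1$, and to treat vectors $\xi$ in the span $\mathcal E(z)$ of these columns at the points where they are independent.

Let $P(z)\in\bigwedge^\ell\mathbb C^V$ be the exterior product of these columns. Its coordinates are the minors

$$
c_{v_1}\cdots c_{v_\ell}\det\big[g_j(z,\omega_{v_i})\big]_{i\le\ell,\ j\in J},
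$$

where $g_j$ now denotes a component of $g$. So $P$ is a sample of a fixed family of type $(\mu,1)$ over $\Omega^\ell$. Let $\delta,N,K$ and $\Phi_j$ be given by Step 2 for this family. Where $P(z)\ne0$, the unit vector $\hat P(z)=P(z)/\|P(z)\|$ satisfies

$$
\hat P(z)=\sum_j\beta_j\Phi_j(z),\qquad\sum_j|\beta_j|\le K. \tag{7}
$$

Restrict to $|z|<\delta/(8K)$. The Schwarz lemma gives $\|\Phi_j(z)-\Phi_j(0)\|\le2|z|/\delta$. Therefore $\hat P(z)$ is within $1/4$ of the span of the $\Phi_j(0)$, which has real dimension at most $2N$. Values of $\hat P$ at mutual distances greater than $1$ project to points of the unit ball of that span at mutual distances greater than $1/2$. There are at most $5^{2N}$ such points. We can thus choose at most $5^{2N}$ values of $\hat P$ such that every value is within distance $1$ of a chosen one.

Write a chosen value as $e_1\wedge\cdots\wedge e_\ell$ with orthonormal $e_i$. Define linear maps $T_i:\bigwedge^\ell\mathbb C^V\to\mathbb C^V$ by

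$$
\langle y,T_i\Pi\rangle=\langle e_1\wedge\cdots\wedge y\wedge\cdots\wedge e_\ell,\Pi\rangle,
$$

with $y$ in position $i$. Hadamard's inequality gives $\|T_i\|\le1$.

Suppose that $\hat P(z)$ is within distance $1$ of this chosen value. Then $\Delta=\langle e_1\wedge\cdots\wedge e_\ell,\hat P(z)\rangle$ satisfies $|\Delta|\ge1/2$. Cofactor expansion shows that $T_i\hat P(z)\in\mathcal E(z)$, and by definition $\langle e_{i'},T_i\hat P(z)\rangle=\Delta\,\delta_{ii'}$. So the vectors $T_i\hat P(z)$ form a basis of $\mathcal E(z)$. By (7), every $\xi\in\mathcal E(z)$ equals

$$
\xi=\frac1\Delta\sum_i\langle e_i,\xi\rangle\,T_i\hat P(z)=\sum_{i,j}\frac{\langle e_i,\xi\rangle\beta_j}{\Delta}\,T_i\Phi_j(z).
$$

The absolute values of these coefficients sum to at most $2\sqrt\ell K\|\xi\|$. The maps $T_i\Phi_j$ are holomorphic and bounded by $1$. Over all chosen values, there are at most $\ell N5^{2N}$ of them. This completes the induction. ∎

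**Corollary 7.** Let $g$ have type $(\mu,1)$, with constants $\delta,N,K$. Suppose that the nonzero rows of $\Psi$ fall into $Q$ classes, and that within each class $\Psi(u,v)=c_v\,g(z_u,\omega_v)$ with $|z_u|\le\delta/2$. The $c_v$ and $\omega_v$ may depend on the class. Then, for integers $d\ge0$ and for $\alpha>0$,

$$
\varepsilon(QNd^\mu)\le4K^24^{-d},\qquad S_A^{(\alpha)}\le\log Q+C_\alpha ,
$$

where $C_\alpha$ depends only on $\alpha$ and the family.

*Proof.* The case $d=0$ is trivial. Fix a class. By Lemma 6, its row $\xi_u$ equals $\sum_j\beta_j\Phi_j(z_u)$ with $\sum_j|\beta_j|\le K\|\xi_u\|$.

Cauchy's estimate on the complex line through $z_u$ bounds the homogeneous part of degree $i$ of $\Phi_j(z_u)$ by $2^{-i}$. Keeping only degrees below $d$ therefore changes $\xi_u$ by at most $2^{1-d}K\|\xi_u\|$. The truncated rows of the class lie in the span of at most $Nd^\mu$ Taylor coefficient vectors. Summing the squared errors and applying Eckart–Young gives the tail bound.

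For $0<\alpha<1$, Lemma 9 gives

$$
\sum_j\lambda_j^\alpha\le Q^{1-\alpha}\sum_{d\ge0}\big(N(d+1)^\mu\big)^{1-\alpha}\big(4K^24^{-d}\big)^\alpha ,
$$

and the series converges. Larger $\alpha$ follow because $S_A^{(\alpha)}$ is nonincreasing in $\alpha$. ∎

## III. Proof of entanglement bound for bounded weights

*Proof of Theorem 1.* Let $\mathcal Z$ be the set of pairs $(t,\theta)$, with all entries of modulus at most $W$, for which the recursion (1) gives $a_j\in\mathcal D_j$ for every $j$. Induction on $j$ shows that $\mathcal Z$ is compact and that $F$ is holomorphic near it.

Let $\Omega$ consist of the triples $(t,\theta,E)$ with $(t,\theta)\in\mathcal Z$ and $E:\mathbb R^\mu\to\mathbb R^{k+1}$ a linear isometry. According to the form of the wavefunction, define

$$
g\big(z,(t,\theta,E)\big)=F(t+Ez;\theta)\quad\text{or}\quad e^{F(t+Ez;\theta)} .
$$

This is an analytic family of type $(\mu,1)$, and it does not depend on $n$. Let $\delta,N,K$ be its constants.

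Given a network, choose $E$ whose range contains all the $x_u$. Since $|x_u|\le W\sqrt{k+1}$, these points contain a $\delta/2$-net of size

$$
Q\le\big(1+4W\sqrt{k+1}/\delta\big)^\mu .
$$

Assign each $u$ to a net point $x_{u_0}$ within distance $\delta/2$, and write $x_u-x_{u_0}=Ez_u$. Then

$$
\Psi(u,v)=g\big(z_u,(x_{u_0}+y_v,\theta,E)\big).
$$

The parameter lies in $\Omega$ because $(u_0,v)$ is an actual spin configuration. Corollary 7 now bounds the entropies, and the choice $d=\lfloor(r/QN)^{1/\mu}\rfloor$ gives the tail bound in (2). There are at most $k+1$ values of $\mu$, so the constants can be chosen uniformly. ∎

## IV. Proof of entanglement bounds for large weights

Although the parameters are now unbounded, after rescaling all local expansions of the network lie in a single analytic family. Let $G=F$ or $G=e^F$.

**Lemma 8.** Fix $k$, the depth and standard activations. There are a family $g$ of type $(k+1,1)$ and constants $\delta_0,c_0>0$ with the following property. Let $W\ge2$, let $\sum_l|\theta_{jl}|\le W$ for all $j$, and put $\eta=W^{-c_0}$. For each real $t$ with $\|t\|_\infty\le W$ there are $c\in\mathbb C$ and $\omega\in\Omega$ such that

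$$
G(t+\eta z;\theta)=c\,g(z,\omega)\qquad\text{for real }|z|<\delta_0 .
$$

For activations of bounded type this holds for all real $t$. The constant $c_0$ depends only on the depth and the set of activations.

*Proof.* Let $\phi^{(j)}$ and $P^{(j)}$ be the solution and the system belonging to $\sigma_j$. Collect the vectors $\phi^{(j)}(a_j)$ into one vector $\boldsymbol\phi(t)$. With $\partial_i=\partial/\partial t_i$,

$$
\partial_ia_j=\delta_{ij}+\sum_{l<j}\theta_{jl}\,\phi^{(l)}_1(a_l)\,\partial_ia_l,\qquad\partial_i\big[\phi^{(j)}(a_j)\big]=P^{(j)}\big(\phi^{(j)}(a_j)\big)\,\partial_ia_j ,
$$

and $\partial_iF$ has the same form as $\partial_ia_j$.

By induction on depth, each component of $\partial_i(\boldsymbol\phi,F)$ is a polynomial in $\boldsymbol\phi$ of degree at most $c_1$ whose coefficients have absolute sum at most $W^{c_1}$. Here $c_1$ depends only on the depth and the activations, and $W\ge2$ absorbs constant factors. After enlarging $c_1$, we also have $\|\boldsymbol\phi(t)\|_\infty\le W^{c_1}$. This follows from polynomial growth when $\|t\|_\infty\le W$, and it holds for all $t$ in the case of bounded type.

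Re-expanding the polynomials about $\boldsymbol\phi(t)$ multiplies their coefficient sums by at most $(1+W^{c_1})^{c_1}$. Hence, for $c_0$ large in terms of $c_1$, the increment

$$
Z(z)=(\boldsymbol\phi,F)(t+\eta z)-(\boldsymbol\phi,F)(t)
$$

satisfies $\partial Z/\partial z_i=q_i(Z)$, where the polynomial maps $q_i$ have degree at most $c_1$ and coefficients of modulus at most $1$. All such tuples $q=(q_i)$ form a compact set $\mathcal Q$.

Let $\hat Z(z,q)$ be the value at $\tau=1$ of the solution of

$$
\frac{d\zeta}{d\tau}=\sum_iz_iq_i(\zeta),\qquad\zeta(0)=0 .
$$

Solutions of holomorphic differential equations depend holomorphically on parameters. So $\hat Z$ is holomorphic for complex $|z|<\delta_0$ and $q$ near $\mathcal Q$, for some $\delta_0>0$. For real $z$, the curve $\tau\mapsto Z(\tau z)$ solves this equation, so $Z(z)=\hat Z(z,q)$.

Let $\hat Z_F$ be the last component. In log-amplitude form take $g=\exp\hat Z_F$ and $c=e^{F(t)}$. In amplitude form take $g=\beta_0+\beta_1\hat Z_F$, with additional parameters $|\beta_0|,|\beta_1|\le1$, and $c=1+|F(t)|$. ∎

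*Proof of Theorem 2(b).* Apply Corollary 7 to the family $g(Ez,\omega)$, where the isometry $E$ is an additional parameter as in Section III, and take $\delta\le\delta_0$. Use an $\eta\delta/2$-net of the points $x_u$, and apply Lemma 8 at each $t=x_{u_0}+y_v$. The number of classes satisfies

$$
Q\le\big(1+4W^{1+c_0}\sqrt{k+1}/\delta\big)^\mu .
$$

This gives (3) with $c=1+c_0$. ∎

*Proof of Theorem 2(a).* The features can now be as large as $R\sqrt n$, so we must show that the Born distribution rarely visits large values. Apply Lemma 8 with $W=\max(2,kR)$. Then $\eta$ is a constant and $t$ is unrestricted. Below, $C$ denotes constants depending only on $k$, $R$ and the activations.

**Step 1.** We bound the mean Walsh degree, which is the zero-index Walshness of Ref. [8].

Let $\kappa_i=(w_{ji})_j$, so that $\sum_i|\kappa_i|^2\le(k+1)R^2$. Flipping spin $i$ adds $-2s_i\kappa_i$ to $t$. Let $\ell$ and $\delta_1$ be given by Lemma 10 for $g$, with $\ell\delta_1\le\delta_0$. Call spin $i$ *light* if $2|\kappa_i|<\eta\delta_1$. At most $C$ spins are not light.

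Let $\nabla_i\Psi(s)$ be the change in $\Psi$ when spin $i$ is flipped, and put $\nabla_J=\prod_{i\in J}\nabla_i$. For every set $I$ of $\ell$ light spins, Lemmas 8 and 10 give

$$
|\nabla_I\Psi(s)|^2\le C\sum_{J\subsetneq I}|\nabla_J\Psi(s)|^2\prod_{i\in I\setminus J}|\kappa_i|^2 . \tag{8}
$$

Write $\Psi=\sum_T\hat\Psi(T)\prod_{i\in T}s_i$, scaled so that $\sum_T|\hat\Psi(T)|^2=1$. Regard $T$ as a random set with probabilities $|\hat\Psi(T)|^2$. The uniform average of $|\nabla_J\Psi|^2$ is then $4^{|J|}\Pr(J\subset T)$. Let $X$ be the number of light spins in $T$. Averaging (8) over $s$ and summing over $I$ yields

$$
\mathbb E\binom X\ell\le C\sum_{j<\ell}\mathbb E\binom Xj .
$$

Since $\ell\ge2$, the polynomial $\binom X\ell-C\sum_{j<\ell}\binom Xj-X$ is bounded below on $X\ge0$. Hence $\mathbb EX\le C$, and so $\mathbb E|T|\le C$.

**Step 2.** Gross's logarithmic Sobolev inequality [14] states that a real function $h$ on the cube with $\mathbb E_{\rm unif}h^2=1$ satisfies

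$$
\mathbb E_{\rm unif}\big[h^2\log h^2\big]\le\tfrac12\sum_i\mathbb E_{\rm unif}(\nabla_ih)^2 .
$$

Take $h=|\Psi|$ and use $|\nabla_ih|\le|\nabla_i\Psi|$. The relative entropy of the Born distribution then obeys $D(p\,\|\,{\rm unif})\le2\,\mathbb E|T|\le C$.

Each coordinate $x$ of $x_u$ is a Rademacher sum of variance at most $R^2$, so $\mathbb E_{\rm unif}\,e^{x^2/4R^2}\le\sqrt2$. The Gibbs variational inequality gives

$$
\mathbb E_p\,x^2\le4R^2\big(D(p\,\|\,{\rm unif})+\log\sqrt2\big)\le C .
$$

**Step 3.** Let $\delta\le\delta_0$ be the radius from Lemma 6 for $g$. Tile $\mathbb R^{k+1}$ by a grid of cubes of diameter $\eta\delta/2$. Under $p$, the label in $\mathbb Z^{k+1}$ of the cube containing $x_u$ has bounded second moment, and therefore bounded Shannon entropy.

The matrix $\rho_{\bar A}$ is the mixture, with these probabilities, of the reduced states obtained by keeping only the rows in one cube. Each such state has entropy at most $C$, by Lemma 8 and Corollary 7 with $Q=1$. The entropy of a mixture is at most the mean entropy of its components plus the Shannon entropy of its weights. Hence $S_A=S_{\bar A}\le C$. ∎

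## V. Proofs for growing networks

*Proof of Theorem 3.* The Chebyshev coefficients of $\mathcal G(\bar tz)$ satisfy $|c_\nu|\le2^\mu C_0e^{-a|\nu|}$. This is the one-variable estimate [15, Thm. 8.1] applied to each variable in turn, as in Ref. [3]. Truncation at *total* degree $d$ therefore has uniform error at most

$$
C_0\Big(\frac{2}{1-e^{-a/2}}\Big)^\mu e^{-ad/2}.
$$

Since $\mu\le n$, some $d=O(n)$ makes the squared error, summed over all $2^n$ configurations, at most $1/n$.

The truncated matrix is a polynomial of total degree at most $d$ in the $\mu$ contributions of $A$ to the features. Counting monomials as in Ref. [6], its rank is at most

$$
r=\binom{d+\mu}{\mu}\le\Big(\frac{e(d+\mu)}\mu\Big)^\mu .
$$

Thus $\varepsilon(r)\le1/n$. Splitting the spectrum at $r$ gives $S_A\le\log2+\log r+\varepsilon(r)\,n\log2$, which proves (4).

For the lower bound, put

$$
c_a=\min\Big\{\frac12,\ \frac{\log2}{2\pi\sinh a\cosh a}\Big\}.
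$$

If $\mu>c_an/2$, the claim only requires $S_A\ge0$. Otherwise let $M\ge2$ be the largest power of two not exceeding $c_an/\mu$. The state (5) uses $2\mu\log_2M\le n$ spins, and the others are idle. It is normalized, has $|t_j|<1$, and is computed by $\mu$ squaring neurons and one neuron $x\mapsto e^{ix}$.

On $B(a)$ we have $|\operatorname{Im}z^2|\le\sinh a\cosh a$. Hence, on $B(a)^\mu$,

$$
|\mathcal G|\le2^{-n/2}e^{\pi\mu M\sinh a\cosh a}\le1 .
$$

Finally, $S_A=\mu\log M\ge\mu\log(n/\mu)-\mu\log(2/c_a)$. ∎

*Proof of Proposition 4.* We construct $\sigma=\sum_{i\ge1}\epsilon_iP_i$ with real polynomials $P_i$. At stage $i$, choose $q\ge1$ larger than the degrees of all earlier polynomials. Then choose an even $n$, larger than all earlier choices, with $k(n)\ge q+1$.

Let the two halves of the spins encode integers $0\le X,Y<M=2^{n/2}$, and put $t=(X-Y)/M$. The function

$$
(\mathcal L\sigma)(t)=2^{-q}\sum_{j=0}^q(-1)^j\binom qj\,\sigma(t+j/q)
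$$

is computed by a depth-one network with $q+1$ neurons and weight at most $2$.

The operator $\mathcal L$ is a multiple of a $q$th finite difference. It annihilates the earlier polynomials, and it maps the space of real polynomials onto itself. By interpolation, choose $P_i$ with $(\mathcal LP_i)(t)=\delta_{XY}$. Choose $\epsilon_i>0$ such that

$$
\epsilon_i\sup_{|z|\le i+1}|P_i(z)|\le2^{-i}\min\{1,\eta_1,\dots,\eta_{i-1}\}.
$$

Finally, choose $\eta_i>0$ so small that perturbing each amplitude $\epsilon_i\delta_{XY}$ by at most $\eta_i$ leaves a nonzero state with entropy at least $\log M-1$.

The series converges locally uniformly, so $\sigma$ is entire. In the network of stage $i$, the earlier terms vanish and the later terms change each amplitude by at most $\eta_i$. ∎

## VI. Proofs for nonanalytic activations

*Proof of Theorem 5(a).* We combine the three-ReLU bump used for the Dicke state in Ref. [3] with a binary encoding of Bell pairs, as in Ref. [6].

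Let $n=3m$ and $M=2^m$. Let $A$ consist of $m$ spins encoding $X$, let another $m$ spins encode $Y$, and leave the rest idle. With $t=(X-Y)/M$,

$$
\Psi=\mathrm{ReLU}(t+1/M)-2\,\mathrm{ReLU}(t)+\mathrm{ReLU}(t-1/M)=\delta_{XY}/M .
$$

The weight is $4$. Exactly $M^2$ amplitudes equal $1/M$, so the state is normalized, and $S_A=\log M$. ∎

*Proof of Theorem 5(b).* By induction on depth, $F$ is Lipschitz for the sup norm with constant $1+W+\cdots+W^L\le2W^L$. If $\|x_u-x_{u'}\|_\infty\le2^{-d}/(2W^L)$, it follows that

$$
|\Psi(u',v)-\Psi(u,v)|\le2^{1-d}|\Psi(u,v)|\qquad\text{for every }v.
$$

The points $x_u$ contain a net at this scale of size at most $r_d=(5W^{L+1}2^d)^\mu$. Replacing each row by the row of its net point gives $\varepsilon(r_d)\le4\cdot4^{-d}$. Lemma 9 completes the proof. ∎

*Proof of Theorem 5(c).* Let $U,V$ be the configurations of $A,\bar A$ under $p$, and let $H$ denote Shannon entropy. Measuring $A$ prepares an ensemble of states on $\bar A$ with average $\rho_{\bar A}$. By Holevo's bound [16], no measurement on $\bar A$ yields more than $S_{\bar A}$ of information about $U$. Thus $I_A\le S_A$.

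For the upper bound we reduce comparisons to equalities of binary prefixes. This device is familiar from communication complexity [17] and from the study of semilinear graphs [18].

**Step 1.** Once we know which of the neurons before $j$ are active, $a_j$ has the form $X(u)-Y(v)$ for real functions $X,Y$. Sort all $2^{|A|}+2^{n-|A|}\le2^n$ rows and columns by these values, placing rows first in ties. Their positions are distinct $n$-bit integers, and $a_j>0$ exactly when $u$ has a larger position than $v$.

Record the first bit at which the two positions differ, and which of them is larger. There are at most $2n$ possible records. A given record prescribes one bit of each position and requires the preceding bits to agree.

Doing this for $j=1,\dots,k$ gives a transcript $\tau(u,v)$ with at most $(2n)^k$ values. For each value, the set of pairs producing it has the form

$$
\{(u,v):\ u\in\mathcal U_\tau,\ v\in\mathcal V_\tau,\ \pi_\tau(u)=\pi'_\tau(v)\},
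$$

where $\pi_\tau$ and $\pi'_\tau$ list the $k$ prefixes. This set is a union of rectangles, no two of which share a row or a column.

Let $\mathcal R$ be the rectangle containing $(U,V)$. Given $\tau$, it is determined by $U$ alone and also by $V$ alone. Therefore

$$
H(\mathcal R\mid\tau)\le I(U:V\mid\tau)\le I_A+H(\tau),
$$

and so $H(\mathcal R)\le I_A+2k\log(2n)$.

**Step 2.** On each rectangle $f$ is affine in $s$, so the restriction of $\Psi$ has rank at most $2$. Take the singular value decomposition of each restriction. This writes $\Psi$ as a sum of rank-one matrices that are orthogonal in the Frobenius inner product. Their normalized squared norms $q_1\ge q_2\ge\cdots$ satisfy $H(q)\le H(\mathcal R)+\log2$.

Eckart–Young gives $\varepsilon(r)\le\sum_{i>r}q_i$ for all $r$. Thus $\lambda$ majorizes $q$, and $S_A\le H(q)$. ∎

## VII. Other lemmas

**Lemma 9.** Let $0=r_0\le r_1\le\cdots$ tend to infinity, and suppose that $\varepsilon(r_d)\le C_14^{-d}$ for all $d\ge0$. Then, for $0<\alpha<1$,

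$$
\sum_j\lambda_j^\alpha\le\sum_{d\ge0}r_{d+1}^{1-\alpha}(C_14^{-d})^\alpha .
$$

If also $r_d\le Q\,2^{\mu d}$, then $S_A\le\log Q+O(\mu)$, with a constant depending only on $C_1$.

*Proof.* The block $r_d<j\le r_{d+1}$ contains at most $r_{d+1}$ eigenvalues and has total mass at most $C_14^{-d}$. Hölder's inequality on each block gives the first claim.

Let $\mathsf d$ be the block containing an index drawn from $\lambda$. Its mean and its entropy are bounded in terms of $C_1$. The second claim follows from $S_A\le H(\mathsf d)+\mathbb E\log r_{\mathsf d+1}$. ∎

For a family $g$ of type $(\mu,1)$, vectors $z_1,\dots,z_\ell\in\mathbb C^\mu$ and $J\subset[\ell]=\{1,\dots,\ell\}$, define

$$
g_J=g\Big(\sum_{i\in J}z_i,\ \omega\Big),\qquad D_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}g_{J'} .
$$

**Lemma 10.** *(Finite differences)* There are $\ell\ge2$ and $\delta_1,C>0$ such that, for all $\omega\in\Omega$ and $|z_i|<\delta_1$,

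$$
|D_{[\ell]}|\le C\sum_{J\subsetneq[\ell]}|D_J|\prod_{i\in[\ell]\setminus J}|z_i| .
$$

*Proof.* Fix $\omega_0\in\Omega$. In the ring of germs at $(0,\dots,0,\omega_0)$, let $\mathcal I_\ell$ be the ideal generated by the $g_J$ with $J\subsetneq[\ell]$. We first show that $g_{[\ell]}\in\mathcal I_\ell$ for some $\ell$. The argument adapts the proof of finite generation for symmetric polynomial ideals [19].

Suppose that there is no such $\ell$. Order the monomials in the coordinates of $\omega-\omega_0,z_1,z_2,\dots$ first by total degree and then lexicographically. Let $\operatorname{in}\psi$ be the least monomial occurring in a nonzero germ $\psi$. This order is preserved by multiplication and by increasing relabelings of the $z_i$.

By Krull's theorem, the order of vanishing is bounded on the coset $g_{[\ell]}+\mathcal I_\ell$. So we can choose $\psi_\ell$ in this coset with $\operatorname{in}\psi_\ell$ as large as possible. No element of $\mathcal I_\ell$ has the same least monomial, since subtracting a scalar multiple of it would contradict maximality.

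The exponents of $\operatorname{in}\psi_\ell$ form a vector in $\mathbb N^m$ and a word of length $\ell$ over $\mathbb N^\mu$. Higman's lemma [20] says that any infinite sequence of such pairs contains an earlier pair dominated by a later one. That is, the earlier vector is coordinatewise at most the later vector, and the earlier word is letterwise at most a subsequence of the later word.

Hence there are $\ell<\ell'$ and an increasing map $\pi:[\ell]\to[\ell']$ such that $\pi(\operatorname{in}\psi_\ell)$ divides $\operatorname{in}\psi_{\ell'}$. Since $\pi(g_J)=g_{\pi(J)}$ and $\pi([\ell])\ne[\ell']$, we have $\pi(\psi_\ell)\in\mathcal I_{\ell'}$. A monomial multiple of this germ has least monomial $\operatorname{in}\psi_{\ell'}$, which is a contradiction.

The set of $\omega_0$ at which $g_{[\ell]}\in\mathcal I_\ell$ is open. It increases with $\ell$, as the substitution $z_\ell\mapsto z_\ell+z_{\ell+1}$ shows. By compactness, one $\ell\ge2$ works on all of $\Omega$.

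The $D_J$ with $J\subsetneq[\ell]$ also generate $\mathcal I_\ell$, and $D_{[\ell]}-g_{[\ell]}\in\mathcal I_\ell$. Thus, on a polydisc around each $(0,\dots,0,\omega_0)$,

$$
D_{[\ell]}=\sum_{J\subsetneq[\ell]}c_JD_J
$$

with holomorphic $c_J$. Let $\mathrm{ev}_i$ set $z_i$ to zero, and apply $\prod_i(1-\mathrm{ev}_i)$ to this identity. The function $D_J$ vanishes at $z_i=0$ for $i\in J$ and is independent of $z_i$ for $i\notin J$. So the left side is unchanged, and $c_J$ is replaced by $\prod_{i\notin J}(1-\mathrm{ev}_i)c_J$. On a smaller polydisc, this mixed difference is at most $C\prod_{i\notin J}|z_i|$ in modulus. A finite cover of $\Omega$ makes $C$ and $\delta_1$ uniform. ∎

## References

1. G. Carleo and M. Troyer, Science **355**, 602 (2017).
2. D.-L. Deng, X. Li, and S. Das Sarma, Phys. Rev. X **7**, 021021 (2017).
3. N. Paul, *Bound on entanglement in neural quantum states*, Phys. Rev. Lett. **136**, 120403 (2026); arXiv:2510.11797.
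4. F. Verstraete and J. I. Cirac, Phys. Rev. B **73**, 094423 (2006).
5. G. Binyamini, *Density of algebraic points on Noetherian varieties*, arXiv:1704.00442.
6. T. Wang, N. Paul, and L. Fu, *Entangling power of neural networks*, arXiv:2608.05293.
7. T. Wang, *Expressibility of neural quantum states: a Walsh-complexity perspective*, arXiv:2604.03294.
8. N. Paul, K. Chen, J. K. Jiang, H. Zhao, and D. Luo, *Walshness: an intrinsic neural-network representability metric for quantum states*, arXiv:2610.00505.
9. Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, *Information-theoretic scaling laws of neural quantum states*, arXiv:2603.23468.
10. M. Belkin, *Approximation beats concentration? An approximation view on inference with smooth radial kernels*, arXiv:1801.03437.
11. M. Webb, *Low-rank approximation of analytic kernels*, arXiv:2509.14017.
12. R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables* (Prentice-Hall, 1965); M. F. Atiyah and I. G. Macdonald, *Introduction to Commutative Algebra* (Addison-Wesley, 1969), Ch. 10.
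13. J. Denef and L. van den Dries, Ann. of Math. **128**, 79 (1988).
14. L. Gross, Amer. J. Math. **97**, 1061 (1975).
15. L. N. Trefethen, *Approximation Theory and Approximation Practice* (SIAM, 2019).
16. A. S. Holevo, Probl. Inf. Transm. **9**, 177 (1973).
17. N. Nisan, *The communication complexity of threshold gates*, in *Combinatorics, Paul Erdős is Eighty*, Vol. 1 (1993).
18. A. Basit, A. Chernikov, S. Starchenko, T. Tao, and C.-M. Tran, Forum Math. Sigma **9**, e59 (2021).
19. D. E. Cohen, J. Algebra **5**, 267 (1967); M. Aschenbrenner and C. J. Hillar, Trans. Amer. Math. Soc. **359**, 5171 (2007).
20. G. Higman, Proc. London Math. Soc. (3) **2**, 326 (1952).
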